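# Limiting honest performative predictions with a rotation of the simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

A published forecast can change the probabilities it describes, and an expert paid by a proper scoring rule may then gain by misreporting. Oesterheld, Treutlein, Cooper and Hudson (2023) showed that a suitable rule makes this error arbitrarily small for two outcomes, but that no strictly proper rule does so for three. Their proof of the impossibility rests on length and turning estimates for level curves of the expected score. We give a short proof that needs no level curves, subgradients or angle estimates. It averages over two affine environments, which rotate the forecast by a right angle in opposite directions. For Lipschitz constant $L$, one of them forces every optimal report to be off by more than $\min\{L,1/4\}/15$. The same bound holds for any larger number of outcomes.

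## 1 Introduction

Forecasts are made so that people can act on them, and those actions can affect the event being forecast. Such forecasts are called *performative* [Perdomo et al., 2020]. They undermine the usual case for proper scoring rules, since a human or AI expert can now raise its score by steering the outcome as well as by describing it.

Oesterheld et al. [2023] asked whether a well-chosen scoring rule can keep the resulting error small, given a Lipschitz bound $L$ on the expert's influence. They found that the answer depends on the number of outcomes. With two, any desired accuracy can be enforced. With three, every strictly proper rule suffers an error of order at least $L$ as $L\to0$. This impossibility, their Theorem 7, is the difficult half of the dichotomy and is the subject of this paper.

**Contributions.** In Section 4, we give **a short, self-contained proof of the impossibility theorem**. It consists of one averaging step and one application of the triangle inequality. It also gives more than the original statement: **the environment can be taken affine**, the bound holds for every number of outcomes $n\ge3$, and the asymptotic constant improves by a factor of 16.

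In Section 5, we recover the known upper bounds, including the two-outcome result, so that both halves of the dichotomy are proved here.

Section 6 compares our argument with earlier work, and Section 7 concludes. Appendix A contains all proofs.

## 2 Background

**Proper scoring rules.** Let $\Delta$ be the simplex of distributions on $\{1,\dots,n\}$, $n\ge2$, with the Euclidean norm. A scoring rule pays $S(p,y)\in[-\infty,\infty]$ for report $p\in\Delta$ and outcome $y$. We write
$$S(p,q):=\sum_y q_yS(p,y),\qquad G(q):=S(q,q),$$
where $0\cdot(\pm\infty)=0$ and the sums are assumed to be defined. The rule is *proper* if $S(p,q)\le G(q)$ for all $p,q$. It is *strictly proper* if, in addition, equality holds only for $p=q$.

**Regularity.** Following Gneiting and Raftery [2007], we call $S$ *regular* if it is real-valued, except that $S(p,y)=-\infty$ is allowed when $p_y=0$. We need only the following standard facts, which we prove for completeness.

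**Lemma 1.** *Every strictly proper rule is regular. If $S$ is regular and proper, then $G$ is finite, convex and continuous on the relative interior of $\Delta$. It is strictly convex there if $S$ is strictly proper.*

## 3 Problem setting

An *environment* is a map $f\colon\Delta\to\Delta$, where $f(p)$ is the distribution of the outcome after $p$ has been reported. The expert knows $f$. The designer of the scoring rule knows only that $f$ is $L$-Lipschitz for a given $L>0$.

A report is *performatively optimal*, or simply *optimal*, if it maximizes $S(p,f(p))$ over $\Delta$. It is *$\epsilon$-accurate* if $\|f(p)-p\|\le\epsilon$. The $0$-accurate reports are the *fixed points* of $f$. The designer would like optimal reports to be $\epsilon$-accurate, with $\epsilon$ small, in every $L$-Lipschitz environment.

## 4 Incentives to misreport with three or more outcomes

We show that the designer cannot even ensure that *some* optimal report is accurate.

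**Theorem 1.** *Let $n=3$ and $L>0$, and set $\lambda:=\min\{L,1/4\}$ and $\epsilon:=\lambda/15$. For every regular proper scoring rule $S$, there are an affine $\lambda$-Lipschitz environment $f$ and a report $q$ that is not $\epsilon$-accurate, such that*
$$S(p,f(p))\le S(q,f(q))\qquad\text{for every $\epsilon$-accurate report }p.$$
*If $S$ is strictly proper, the inequality is strict, so no optimal report is $\epsilon$-accurate.*

The last conclusion persists when $\epsilon$ is decreased, and $\epsilon=L/15$ for $L\le1/4$. This gives all of Theorem 7 of Oesterheld et al. [2023]: impossibility for every $L>0$ and all sufficiently small $\epsilon$, with a threshold that is linear in $L$ as $L\to0$.

Their printed statement says "proper", but the sentence introducing it and its proof assume strict properness. That assumption cannot be dropped. Under a constant rule all reports are optimal, including the fixed point supplied by Brouwer's theorem. Theorem 1 also says what survives without strictness: if an accurate report is optimal, then so is an inaccurate one.

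The idea of the proof is as follows. Regard $\Delta$ as a triangle in $\mathbb C$ centered at $0$, let $q$ maximize $G$ on a circle around $0$, and consider
$$f_\pm(p)=q\pm\mathrm i\lambda p.$$
Reporting $q$ moves the true distribution along the tangent to the circle, in opposite directions under $f_+$ and $f_-$. Expected score is affine in the true distribution, so in one of the two environments this report earns at least $G(q)$. On the other hand, the fixed point $q/(1\mp\mathrm i\lambda)$ lies strictly inside the circle. Accurate reports therefore lead to distributions inside the circle, where no report earns more than $G(q)$.

The construction needs a direction perpendicular to $q$. This is exactly what is missing when there are only two outcomes.

**Corollary 1.** *Theorem 1 holds with the same constants for every $n\ge3$. Moreover, $f$ has a unique fixed point $p^*$, and if $S$ is strictly proper, every optimal report $p$ satisfies $\|p-p^*\|>\lambda/20$.*

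We chose the constant $1/15$ for ease of checking. With a larger circle, the same proof gives $\epsilon\sim\frac{\sqrt6}{12}L$ as $L\to0$ (Appendix A.2). The original proof gives $\epsilon\sim\frac{\sqrt6}{192}L$.

## 5 How accurate can optimal reports be?

The results in this section are essentially Theorems 3–5 and Example 4 of Oesterheld et al. [2023], and the argument is theirs. We phrase it with difference quotients, so that it also covers Lipschitz environments that are not differentiable.

When the scores $S(p,y)$ are finite, let $g(p)$ be the vector $(S(p,y))_y$ with its mean subtracted from each entry. Then $S(p,q)=G(p)+g(p)^\top(q-p)$.

**Proposition 1.** *Let $S$ be proper and let $p$ be optimal. Suppose $g$ is defined near $p$ and differentiable at $p$. Suppose also that, for some $\gamma>0$, we have $v^\top Dg(p)v\ge\gamma\|v\|^2$ whenever $\sum_yv_y=0$. If*
$$\limsup_{p'\to p}\frac{\|f(p')-f(p)\|}{\|p'-p\|}\le L,$$
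*then $\|f(p)-p\|\le L\|g(p)\|/\gamma$.*

**Corollary 2.** *Let $f$ be $L$-Lipschitz.*

*(a) For $n=2$ and any $\epsilon>0$, set $K:=\sqrt2L/\epsilon$. The rule $S(p,q)=e^{Kp_1}\bigl(1+K(q_1-p_1)\bigr)$ is strictly proper and makes every optimal report $\epsilon$-accurate. If $L<1$, every optimal report is also within $\epsilon/(1-L)$ of the fixed point.*

*(b) For any $n$, the quadratic rule $S(p,y)=2p_y-\|p\|^2$ makes every optimal report $L\sqrt{(n-1)/n}$-accurate.*

Thus, for $L\le1/4$ and every $n\ge3$, the best accuracy that strictly proper rules can guarantee lies between $L/15$ and $L$.

## 6 Related work

**The original proof.** The closest work is Appendix A.9 of Oesterheld et al. [2023], which contains the only earlier proof of the impossibility that we know of. Its Lemma 10 finds an arc of a level curve of $G$ that has a prescribed length, stays away from the boundary, and turns by a controlled angle. The lemma also bounds the arc's width from below. A piecewise linear environment is then fitted to the arc's endpoints, and a trigonometric estimate on a subgradient finishes the argument.

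We take three ideas from that proof: maximizing $G$ on a central circle, bounding the score of an accurate report by $G(f(p))$, and letting a sideways change in the report move the true distribution radially. What we add is the pair of opposite rotations. Averaging over them makes the maximizer on the circle itself the profitable misreport. No second point on its level curve has to be found, and so the geometric lemma is not needed.

**Scoring rules and performativity.** The convexity of $G$ is classical [Savage, 1971; Gneiting and Raftery, 2007]. Performative optimality comes from Perdomo et al. [2020], and Chan [2022] studies it for binary forecasts in specific environments.

**Conditional forecasts.** Othman and Sandholm [2010] show that experts may misreport when their conditional forecasts determine a decision. Boeken et al. [2025] prove an impossibility theorem for conditional forecasts in causal models, and Hudson [2025] restores honesty through zero-sum competition between experts. These results concern different models and do not give a bound in terms of a Lipschitz constant.

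## 7 Conclusion and future work

The impossibility theorem follows from the linearity of expected scores and the existence of a right-angle rotation in the plane. It already holds for affine environments that contract distances. For three outcomes, the lower bound $\frac{\sqrt6}{12}L$ and the upper bound $\sqrt{2/3}\,L$ differ by a factor of four as $L\to0$. We leave the exact constant open.

## A Proofs

### A.1 Preliminaries

*Proof of Lemma 1.* Let $S$ be strictly proper. Given $p$, choose $x\ne p$ with full support. The inequality $S(p,x)<G(x)$ rules out $S(p,y)=+\infty$ for every $y$. The inequality $G(p)>S(x,p)$ rules out $S(p,y)=-\infty$ when $p_y>0$. So $S$ is regular.

Now let $S$ be regular and proper, so that $G$ is finite. For distinct interior points $x,x'$ and $z=tx+(1-t)x'$ with $0<t<1$,
$$G(z)=tS(z,x)+(1-t)S(z,x')\le tG(x)+(1-t)G(x'),$$
with strict inequality if $S$ is strictly proper. Finally, a finite convex function on a relatively open convex subset of $\mathbb R^n$ is continuous [Rockafellar, 1970, Theorem 10.1]. ∎

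### A.2 Proof of Theorem 1

Identify the plane containing $\Delta$ isometrically with $\mathbb C$, placing the uniform distribution at $0$. Then $\Delta$ is an equilateral triangle with inradius $1/\sqrt6$ and circumradius $2/\sqrt6$. Let $r:=1/5$, so that $\epsilon=\lambda r/3$, and let $q$ maximize $G$ on the circle $|z|=r$. By convexity,
$$G(w)\le G(q)\qquad\text{whenever }|w|<r,\tag{1}$$
with strict inequality if $S$ is strictly proper.

**An inaccurate report earns at least $G(q)$.** The maps $f_\pm(p):=q\pm\mathrm i\lambda p$ are affine and $\lambda$-Lipschitz. They send $\Delta$ into itself, because
$$|f_\pm(p)|\le r+\frac{2\lambda}{\sqrt6}\le\frac1{\sqrt6}.\tag{2}$$
Since $q$ is the midpoint of $f_+(q)$ and $f_-(q)$, and $S(q,\cdot)$ is finite and affine,
$$\tfrac12S(q,f_+(q))+\tfrac12S(q,f_-(q))=G(q).$$
Fix a sign for which $f:=f_\pm$ satisfies $S(q,f(q))\ge G(q)$. The report $q$ is not $\epsilon$-accurate, since $|f(q)-q|=\lambda r>\epsilon$.

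**Accurate reports earn at most $G(q)$.** Let $p$ be $\epsilon$-accurate and put $w:=f(p)$. Then $(1\mp\mathrm i\lambda)w=q\pm\mathrm i\lambda(p-w)$, so
$$\sqrt{1+\lambda^2}\,|w|\le r+\lambda\epsilon=r\bigl(1+\lambda^2/3\bigr)<r\sqrt{1+\lambda^2},\tag{3}$$
where the last step holds because $0<\lambda^2<3$. Hence $|w|<r$. By properness, (1), and the choice of sign,
$$S(p,f(p))\le G(w)\le G(q)\le S(q,f(q)).\tag{4}$$
The middle inequality is strict if $S$ is strictly proper. ∎

*The sharper constant.* The proof uses $r$ and $\epsilon$ only through the inequalities
$$r+\frac{2\lambda}{\sqrt6}\le\frac1{\sqrt6},\qquad 0<\epsilon<\lambda r,\qquad r+\lambda\epsilon<r\sqrt{1+\lambda^2}.$$
These also hold for $r=(1-2\lambda)/\sqrt6$ and $\epsilon=\lambda r/(2+\lambda)$, since
$$\sqrt{1+\lambda^2}-1=\frac{\lambda^2}{1+\sqrt{1+\lambda^2}}>\frac{\lambda^2}{2+\lambda}.$$
This choice gives $\epsilon\sim\frac{\sqrt6}{12}L$ as $L\to0$.

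### A.3 Proof of Corollary 1

Let $F$ be the face of $\Delta$ supported on $\{1,2,3\}$. Apply the proof of Theorem 1 to the restriction of $S$ to $F$, obtaining $f_0\colon F\to F$ and $q\in F$. The orthogonal projection onto the plane of $F$ is
$$\pi(p)=(p_1+m,\;p_2+m,\;p_3+m,\;0,\dots,0),\qquad m=\tfrac13(1-p_1-p_2-p_3).$$
It is affine and $1$-Lipschitz, fixes $F$, and maps $\Delta$ into $F$. So $f:=f_0\circ\pi$ is an affine $\lambda$-Lipschitz environment with $f(q)=f_0(q)$.

If $p$ is $\epsilon$-accurate for $f$ and $w:=f(p)$, then $\|\pi(p)-w\|=\|\pi(p)-\pi(w)\|\le\epsilon$. Thus (3) applies to $\pi(p)$, and (4) follows as before.

Since $\lambda<1$, Banach's fixed point theorem gives a unique fixed point $p^*$. If $S$ is strictly proper and $p$ is optimal, then
$$\lambda/15<\|f(p)-p\|\le(1+\lambda)\|p-p^*\|\le\tfrac54\|p-p^*\|.$$
Hence $\|p-p^*\|>\lambda/20$. ∎

### A.4 Proof of Proposition 1

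Assume $d:=f(p)-p\ne0$, and let $p_t:=p+td\in\Delta$ for small $t>0$. Properness gives $G(p_t)\ge G(p)+t\,g(p)^\top d$. Also, $f(p_t)-p_t=(1-t)d+f(p_t)-f(p)$. By optimality of $p$,
$$0\ge S(p_t,f(p_t))-S(p,f(p))\ge(1-t)\bigl(g(p_t)-g(p)\bigr)^\top d-\|g(p_t)\|\,\|f(p_t)-f(p)\|.$$
Dividing by $t$ and letting $t\to0$ yields $\gamma\|d\|^2\le L\|g(p)\|\,\|d\|$. ∎

### A.5 Proof of Corollary 2

(a) The rule is strictly proper because $1+x<e^x$ for $x\ne0$. Here $g(p)=\frac K2e^{Kp_1}(1,-1)^\top$, so $\|g(p)\|=Ke^{Kp_1}/\sqrt2$ and we may take $\gamma=K^2e^{Kp_1}/2$. Proposition 1 gives $\|f(p)-p\|\le\sqrt2L/K=\epsilon$. If $L<1$ and $p^*$ is the fixed point, then
$$\|p-p^*\|\le\|p-f(p)\|+\|f(p)-f(p^*)\|\le\epsilon+L\|p-p^*\|,$$
which gives the second claim.

(b) Here $g(p)=2(p-u)$, where $u$ is the uniform distribution, and $\gamma=2$. Proposition 1 gives $\|f(p)-p\|\le L\|p-u\|\le L\sqrt{(n-1)/n}$. ∎
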